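# Tighter Induced Norms for Bregman Divergence Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Zhang and Schuurmans convexify clustering under an arbitrary Bregman divergence through a matrix norm that can be computed in $O(t^3)$ time for $t$ points. That norm retains only the spectral constraints on a clustering. We show that polynomially tighter norms remain tractable. First, the norm induced by the full Peng–Wei semidefinite relaxation, and its dual, can be computed to relative error $\epsilon$ in $\tilde O(t^{2.872}/\epsilon)$ time. This holds for any number of clusters, and the algorithm returns an exactly feasible solution. Second, we determine how far the squares of these norms can fall below that of the tightest possible norm: by a factor $\tilde\Theta(t^{1/2})$ for the spectral relaxation, and $\tilde\Theta(t^{1/3})$ for the Peng–Wei relaxation. Finally, we construct polynomial time norms whose exponent approaches $2/7$.

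## 1 Introduction

Partitioning data so as to minimize the divergence within clusters is NP-hard, already for squared Euclidean distance (Aloise et al., 2009). A convex relaxation of this problem is useful to the extent that it is both cheap to solve and close to the original. This paper studies both requirements for relaxations that take the form of a matrix norm.

The *spectral* approach is due to Cheng et al. (2013), who reduce regularized Bregman clustering to a convex loss plus a squared norm. Their Theorem 3 states that, for $t$ points and $d$ clusters, this norm and its dual can be computed in $O(t^3)$ and $O(t^2d)$ time respectively. Up to centering, it is the spectral $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016), a relative of the cluster norm of Jacob et al. (2008). Norms that depend only on singular values can now be approximated quickly (Musco et al., 2018), and the nuclear norm of a dense matrix even in nearly linear time (Dereziński & Sidford, 2025). Faster evaluation, however, does not make the relaxation tighter.

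The *nonnegative* relaxation of Peng & Wei (2007) also constrains the individual entries. It recovers well separated planted clusters (Awasthi et al., 2015; Iguchi et al., 2017), and can be strengthened by the inequalities of De Rosa & Khajavirad (2022), which are often tight in practice (De Rosa et al., 2024). Its drawback is cost. With $\Theta(t^2)$ variables and inequalities, a dense Newton system has order $t^4$ entries. Cheng et al. suggest ADMM, whose usual guarantee involves an unknown multiplier and infeasible iterates. Subsampling is effective under statistical assumptions (Zhuang et al., 2022; Clum et al., 2022). We know of no earlier subcubic algorithm with a relative error guarantee on all inputs.

The closest *worst case* analyses concern a single subset instead of a partition. Chan et al. (2016) approximate sparse principal components within $t^{1/3}$ using matrix rows and a leading eigenvector. Bhaskara et al. (2010) find dense subgraphs by counting caterpillars with fixed leaves. Barak et al. (2014) analyze sum-of-squares relaxations by reweighting, and Hopkins & Tiegel (2026) obtain polynomial gains for the related $2\to q$ norms. Our tightness analysis draws on the first three of these ideas.

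We extend Theorem 3 of Cheng et al. to the nonnegative relaxation, in subcubic time (Theorem 4). The main tool is a repair lemma that makes a nearly feasible matrix exactly feasible, with a small multiplicative loss in the semidefinite order. We then prove that this norm is polynomially tighter than the spectral one, and that a lifted family of norms is polynomially tighter still (Theorem 6). Table 1 summarizes the results. Our algorithms are approximate, the subcubic bound uses fast matrix multiplication, and we do not match the $O(t^2d)$ cost of the spectral dual norm for small $d$.

| Relaxation | Worst gap over $d$ | Time to compute the norm |
|---|---|---|
| Spectral, $\mathcal M_2$ | $\tilde\Theta(t^{1/2})$ | $O(t^3)$ (Cheng et al., 2013) |
| Nonnegative, $\mathcal M_1$ | $\tilde\Theta(t^{1/3})$ | $\tilde O(t^{2.872}/\epsilon)$ |
| Lifted, $\mathcal M^{(k)}$ | $\tilde O(t^{(2k+1)/(7k+3)})$ | polynomial for fixed $k$ |

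Table 1: Tightness and cost of the induced norms. The gap is defined in (4).

## 2 Background

Throughout, $2\le d\le t$, $n\le t$ and $\ell=\log_2(2t)$. We write $A\ge0$ for entrywise nonnegativity and $\|A\|$ for the operator norm. The notation $\tilde O$ hides powers of $\log(t/\epsilon)$. We set $\omega=2.372$, so that a $t\times t$ matrix product costs $O(t^\omega)$ arithmetic operations (Alman et al., 2025).

**Relaxed equivalence matrices.** An assignment $Y\in\{0,1\}^{t\times d}$ with $Y\mathbf 1=\mathbf 1$ determines the projection $M=Y(Y'Y)^\dagger Y'$. Let $\mathcal M$ be the set of these projections. Its nonnegative and spectral relaxations are

$$\mathcal M_1=\{M\succeq0:\ M\ge0,\ M\mathbf 1=\mathbf 1,\ \operatorname{tr}M\le d\},$$
$$\mathcal M_2=\{0\preceq M\preceq I:\ M\mathbf 1=\mathbf 1,\ \operatorname{tr}M\le d\}.$$

They satisfy $\mathcal M\subseteq\mathcal M_1\subseteq\mathcal M_2$.

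**Induced norms.** For a compact convex set $\mathcal K$ with $\mathcal M\subseteq\mathcal K\subseteq\mathcal M_2$, and $T\in\mathbb R^{t\times n}$, define

$$\Omega_{\mathcal K}^2(T)=\min_{\substack{M\in\mathcal K\\ \operatorname{Im}T\subseteq\operatorname{Im}M}}\operatorname{tr}(T'M^\dagger T)=\min\left\{\operatorname{tr}W:\ M\in\mathcal K,\ \begin{pmatrix}M&T\\T'&W\end{pmatrix}\succeq0\right\}.\tag{1}$$

The two forms agree by Schur complementation. They depend on $T$ only through $TT'$, which is why we may assume $n\le t$. Given a Bregman loss $L$, Cheng et al. relax $\min_{Y,B}L(YB)+\frac\alpha2\|YB\|_F^2$ to

$$\min_T\ L(T)+\tfrac\alpha2\Omega^2_{\mathcal K}(T).\tag{2}$$

Their Theorem 3, with its footnote, treats $\mathcal K=\mathcal M_2$. The norm property holds in general, by a standard argument (see, e.g., Jalali et al., 2017).

**Lemma 1.** *$\Omega_{\mathcal K}$ is a norm with $\|T\|_F^2\le\Omega^2_{\mathcal K}(T)\le t\|T\|_F^2$. Its dual satisfies*

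$$\Omega_{\mathcal K,*}^2(R)=\max_{M\in\mathcal K}\operatorname{tr}(R'MR).\tag{3}$$

*Proof.* The function $\phi(R)=\max_{M\in\mathcal K}\|M^{1/2}R\|_F$ is a seminorm bounded by $\|R\|_F$. Placing the longest row of $R$ in its own cluster gives $\phi^2(R)\ge\|R\|_F^2/t$, so $\phi$ is a norm. Next, $\sup_R\{2\langle R,T\rangle-\operatorname{tr}(R'MR)\}$ equals $\operatorname{tr}(T'M^\dagger T)$ if $\operatorname{Im}T\subseteq\operatorname{Im}M$, and is infinite otherwise. By the minimax theorem, $\frac12\Omega_{\mathcal K}^2$ is the conjugate of $\frac12\phi^2$. Hence $\Omega_{\mathcal K}$ is the norm dual to $\phi$. □

**Tightness.** Write $\Omega_1$ for the norm induced by $\mathcal M_1$, and $\Omega_{\mathcal M}$ for that induced by $\operatorname{conv}\mathcal M$. By (3), the unit ball of $\Omega_{\mathcal M}$ is $\operatorname{conv}\{YB:\|YB\|_F\le1\}$. It is therefore the largest norm that never exceeds $\|YB\|_F$ on matrices $YB$. We measure a relaxation by its *gap*

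$$\rho(\mathcal K)=\sup_{T\ne0}\frac{\Omega^2_{\mathcal M}(T)}{\Omega^2_{\mathcal K}(T)}=\sup_{R\ne0}\frac{\max_{M\in\mathcal K}\operatorname{tr}(R'MR)}{\max_{M\in\mathcal M}\operatorname{tr}(R'MR)},\tag{4}$$

where the suprema also range over $n$. For every loss, the value of (2) is at least the value obtained from $\Omega_{\mathcal M}$ with weight $\alpha/\rho(\mathcal K)$.

## 3 Tighter Norms for Conditional Clustering

### 3.1 Case 1: Nonnegative Relaxation

Splitting methods for $\mathcal M_1$ produce a positive semidefinite matrix and a row stochastic matrix that are close but not equal. We first show how to absorb their difference.

**Lemma 2.** *Let $E$ be a symmetric $t\times t$ matrix with $\|E\|_F\le\delta$, where $\delta>0$, and put $\eta=2\delta\sqrt{\ell t/d}$. In $O(t^\omega)$ time one can find a symmetric $P$ such that*

$$P\succeq E,\qquad P\ge0,\qquad P\mathbf 1\le\eta\mathbf 1,\qquad \operatorname{tr}P\le\eta d.$$

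*Proof.* Let $\theta=\delta\sqrt{\ell d/t}$, $A=E^2/(4\theta)$ and $a=\delta^2/(4\theta)$. Then $A\succeq0$ and $\operatorname{tr}A\le a$. Moreover $E\preceq\theta I+A$, because $(E-2\theta I)^2\succeq0$.

Let $J=\lceil\log_2t\rceil\le\ell$. For $1\le j<J$ define $S_j=\{i:2^{-j}a<A_{ii}\le2^{1-j}a\}$, and let $S_J$ contain the remaining indices. For every $j\le J$ we have $|S_j|\le2^j$, and the principal block $A_j$ on $S_j$ has entries of magnitude at most $2^{1-j}a$. Set

$$P=\theta I+J\bigoplus_{j=1}^J\left(A_j+2^{1-j}a\,\mathbf 1\mathbf 1'\right).$$

Cauchy–Schwarz gives $A\preceq J\bigoplus_jA_j$, so $P\succeq E$. The $j$-th bracket has entries in $[0,2^{2-j}a]$. Thus $P\ge0$, and its row sums are at most $\theta+4Ja$.

In $\sum_j|S_j|2^{1-j}a$, the terms with $j<J$ total at most $2a$, and the last term is at most $2a$. Hence $\operatorname{tr}P\le\theta t+5Ja$. Both claimed bounds now follow from $2\le d\le t$ and $\theta t/d+4Ja\le\eta$. □

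The next lemma restores the row sums with a rank one term, a device used for transport plans by Altschuler et al. (2017). Here its trace must also be controlled.

**Lemma 3.** *Let $\delta>0$ and $\eta=4\delta\sqrt{\ell t/d}$. Suppose that $X\succeq0$, that $Z$ is row stochastic with $\operatorname{tr}Z\le(1+\eta)d$, and that $\|X-Z\|_F\le\delta$. In $O(t^\omega)$ time one can find $M\in\mathcal M_1$ with $(1+8\eta)M\succeq X$.*

*Proof.* Let $\bar Z_{ab}=\min\{Z_{ab},Z_{ba}\}$. Since $X$ is symmetric, both $\|X-\bar Z\|_F$ and $\|Z-\bar Z\|_F$ are at most $2\delta$. Apply Lemma 2 to $X-\bar Z$ with the bound $2\delta$, and put $B=\bar Z+P$. Then $B\succeq X$, $B\ge0$ and $\operatorname{tr}B\le(1+2\eta)d$. Define

$$\mathbf g=(1+8\eta)\mathbf 1-B\mathbf 1,\qquad M=\frac1{1+8\eta}\left(B+\frac{\mathbf g\mathbf g'}{\mathbf 1'\mathbf g}\right).$$

We have $7\eta\mathbf 1\le\mathbf g\le8\eta\mathbf 1+(Z-\bar Z)\mathbf 1$. So $M$ is nonnegative, has unit row sums, and satisfies $(1+8\eta)M\succeq X\succeq0$.

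It remains to bound the trace. Since $\|\mathbf g\|\le(8\eta+2\delta)\sqrt t\le9\eta\sqrt t$, the rank one term has trace at most $81\eta/7\le6\eta d$. Therefore $\operatorname{tr}M\le d$. □

#### 3.1.1 Optimization

Every $M\in\mathcal M_1$ has $\|M\|_F\le\sqrt d$, while Lemma 3 tolerates errors of order $\epsilon\sqrt{d/(\ell t)}$. The ratio of these lengths does not depend on $d$, and it determines the number of iterations.

**Theorem 4.** *Let $\mathcal T\subseteq\mathbb R^{t\times n}$ be nonempty, closed and convex, and let $0<\epsilon\le1$. A deterministic algorithm finds $T\in\mathcal T$ and $M\in\mathcal M_1$ with $\operatorname{Im}T\subseteq\operatorname{Im}M$ and*

$$\operatorname{tr}(T'M^\dagger T)\le(1+\epsilon)\min_{U\in\mathcal T}\Omega_1^2(U).$$

*It uses $\tilde O(\sqrt t/\epsilon)$ Euclidean projections onto $\mathcal T$ and $\tilde O(t^{\omega+1/2}/\epsilon)$ other arithmetic operations. In particular, $\Omega_1$ and its dual can both be computed within a factor $1+\epsilon$ in $\tilde O(t^{2.872}/\epsilon)$ time.*

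The last statement comes from two choices of $\mathcal T$. A singleton gives $\Omega_1$. For $R\ne0$, the halfspace $\{T:\langle R,T\rangle\ge1\}$ has minimum $\Omega_{1,*}^{-2}(R)$. By Cauchy–Schwarz, the returned $M$ then satisfies $\operatorname{tr}(R'MR)\ge\Omega^2_{1,*}(R)/(1+\epsilon)$. A third choice, $\mathcal T=\{T:L(T)\le c\}$, solves the constrained form of (2), with an iteration count that is independent of the Bregman divergence.

The algorithm works with the set

$$\mathcal D=\left\{\Xi=\begin{pmatrix}Z&T\\T'&W\end{pmatrix}:\ Z\ge0,\ Z\mathbf 1=\mathbf 1,\ T\in\mathcal T,\ \operatorname{tr}W\le\sqrt d\right\}$$

and the penalty

$$\Phi(\Xi)=\tfrac12\|\Xi-\Pi_+(\Xi)\|_F^2+\tfrac1{2t}(\operatorname{tr}Z-d)_+^2,$$

where $\Pi_+$ projects onto the symmetric positive semidefinite matrices. Each term of $\Phi$ is half a squared distance to a convex set. So $\Phi$ is convex and its gradient is 2-Lipschitz. Put

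$$N=\lceil2160\sqrt{\ell t}/\epsilon\rceil,\qquad\delta_0=9\sqrt d/N,\qquad\eta=8\delta_0\sqrt{\ell t/d}\le\epsilon/30.$$

---

**Algorithm 1** Test whether $\min_{\mathcal T}\Omega_1^2\le\sqrt d$.

1. Initialize $\Xi_0=\Upsilon_0=0$.
2. For $i=1,\dots,N$:
   - Compute $G_i$ with $\|G_i-\nabla\Phi(\Upsilon_{i-1})\|_F\le N^{-2}$.
   - Let $\Xi_i$ be the projection of $\Upsilon_{i-1}-G_i/2$ onto $\mathcal D$. Reject if $\|\Xi_i\|_F>24t$.
   - Set $\Upsilon_i=\Xi_i+\frac{i-1}{i+2}(\Xi_i-\Xi_{i-1})$.
3. Compute $\hat\Xi\succeq0$ with $\|\hat\Xi-\Pi_+(\Xi_N)\|_F\le N^{-2}$.
4. Accept if $\|\hat\Xi-\Xi_N\|_F\le\delta_0$ and the block $Z$ of $\Xi_N$ has $\operatorname{tr}Z\le d+\sqrt t\,\delta_0$. Otherwise reject.

---

The proof of Theorem 4 has three parts.

**1. Feasible instances are accepted.** Suppose $\min_{\mathcal T}\Omega_1^2\le\sqrt d$. By (1) there is $\Xi^*\in\mathcal D$ with $\Phi(\Xi^*)=0$. Its blocks satisfy $\|Z\|_F^2\le d$, $\|T\|_F^2\le\sqrt d$ and $\|W\|_F\le\operatorname{tr}W\le\sqrt d$. Hence $\|\Xi^*\|_F\le2\sqrt d$.

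Step 2 is the accelerated projected gradient method with gradient errors $e_j$. For a convex function with 2-Lipschitz gradient, Schmidt et al. (2011, Proposition 2) prove

$$\Phi(\Xi_i)-\Phi(\Xi^*)\le\frac4{(i+1)^2}\Big(\|\Xi_0-\Xi^*\|_F+\sum_{j\le i}j\|e_j\|_F\Big)^2.$$

Thus $2\Phi(\Xi_i)\le72d/i^2$. In particular, every $\Xi_i$ is within $9\sqrt d$ of a positive semidefinite matrix, whose trace is at most $t+\sqrt d+9\sqrt{2td}\le15t$. So $\|\Xi_i\|_F\le24t$. Both final tests pass because $\sqrt{72d}/N+N^{-2}\le\delta_0$.

**2. Acceptance yields a feasible solution.** Let $Z,T,W$ be the blocks of $\Xi_N$. Put $E=\hat\Xi_{12}-T$ and $\theta=\delta_0/\sqrt t$. Then

$$\begin{pmatrix}X&T\\T'&\bar W\end{pmatrix}:=\hat\Xi+\begin{pmatrix}\theta I&-E\\-E'&E'E/\theta\end{pmatrix}\succeq0.$$

The acceptance tests imply $\|X-Z\|_F\le2\delta_0$ and $\operatorname{tr}Z\le(1+\eta)d$. They also give

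$$\operatorname{tr}\bar W\le\sqrt d+\sqrt n\,\delta_0+\sqrt t\,\delta_0\le(1+\eta)\sqrt d.$$

Lemma 3, with $\delta=2\delta_0$, provides $M\in\mathcal M_1$ with $(1+8\eta)M\succeq X$. Taking a Schur complement shows that $\operatorname{Im}T\subseteq\operatorname{Im}M$ and

$$\operatorname{tr}(T'M^\dagger T)\le(1+8\eta)(1+\eta)\sqrt d\le(1+\epsilon/3)\sqrt d.$$

**3. Search and running time.** Let $T_0$ be the projection of $0$ onto $\mathcal T$, and assume $T_0\ne0$, since otherwise the problem is trivial. By Lemma 1 the optimum lies between $\|T_0\|_F^2$ and $t\|T_0\|_F^2$. To test a value $v$, multiply $\mathcal T$ by $(\sqrt d/v)^{1/2}$ and run Algorithm 1. Rejection shows that the optimum exceeds $v$, and acceptance yields a solution of value at most $(1+\epsilon/3)v$. Bisect on $\log v$ until the endpoints have ratio at most $1+\epsilon/3$. This takes $O(\log(\ell/\epsilon))$ tests and gives the factor $(1+\epsilon/3)^2\le1+\epsilon$.

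Projection onto $\mathcal D$ consists of $t$ simplex projections, one halfspace projection, and one projection onto $\mathcal T$. To approximate $\Pi_+$, let $A\neq0$ be the symmetric part of its argument, and run the Newton–Schulz iteration $S\leftarrow(3S-S^3)/2$ from $S=A/\|A\|_F$.

The eigenvalues of $S$ keep their signs and stay in $[-1,1]$. A magnitude below $1/2$ grows by a factor of at least $11/8$ per step. Above $1/2$, its distance to $1$ is multiplied by at most $3/4$. The matrix $AS(I+S)/2$ is therefore always positive semidefinite. After $O(\log(tN))$ steps it is within $N^{-2}$ of $\Pi_+(A)$, since $\|A\|_F=O(t)$ and eigenvalues of $A$ below $1/(tN^2)$ in magnitude are negligible. Each iteration of Algorithm 1 thus costs $\tilde O(t^\omega)$. □

### 3.2 Case 2: Lifted Relaxation

To go beyond $\mathcal M_1$, we describe the clusters of each size by their moments, following Lasserre (2001). Fix $k\ge1$, put $h=2k+2$, and let $\mathcal S_s=\{\mathbf x\in\{0,1\}^t:\mathbf 1'\mathbf x=s\}$.

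A *pseudo-measure of size $s$* is a linear functional $\mathsf E$ on the functions on $\mathcal S_s$ given by polynomials of degree at most $2h$, such that $\mathsf E[p^2]\ge0$ whenever $\deg p\le h$. Define

$$\mathcal M^{(k)}=\left\{\sum_{s=1}^t\frac1s\mathsf E_s[\mathbf x\mathbf x']:\ \sum_s\mathsf E_s[1]\le d,\ \ \sum_s\mathsf E_s[\mathbf x]=\mathbf 1\right\},\tag{5}$$

where each $\mathsf E_s$ is a pseudo-measure of size $s$.

For a tuple $I$ of indices, let $x_I$ be the product of the corresponding variables. Since $x_I^2=x_I$, we have $\mathsf E[x_Ip^2]\ge0$ whenever $|I|+\deg p\le h$. For $|I|<h$, the numbers $\mathsf E[x_Ix_a]$ therefore lie in $[0,\mathsf E[x_I]]$ and sum to $s\,\mathsf E[x_I]$. Consequently, for such $I$,

$$\sum_ac_a\mathsf E[x_Ix_a]\le\mathsf E[x_I]\max_{|C|\le s}\sum_{a\in C}|c_a|,\tag{6}$$

$$\mathsf E\big[x_I\|B\mathbf z\|^2\big]\le\|B\|^2\,\mathsf E\big[x_I\|\mathbf z\|^2\big].\tag{7}$$

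Here $B$ is any constant matrix and $\mathbf z$ is any vector of linear polynomials.

Summing over the clusters of size $s$ in a partition defines a pseudo-measure, so $\mathcal M\subseteq\mathcal M^{(k)}$. Each matrix in (5) is positive semidefinite and nonnegative, with unit row sums and trace $\sum_s\mathsf E_s[1]$. Hence $\mathcal M^{(k)}\subseteq\mathcal M_1$.

#### 3.2.1 Optimization

**Proposition 5.** *The set $\mathcal M^{(k)}$ is compact and convex. Its norm and dual norm can be computed within a factor $1+\epsilon$ in time polynomial in $t^k$, the input length and $\log(1/\epsilon)$.*

*Proof.* Use the $t^{O(k)}$ moments $\mathsf E_s[x_I]$ as variables. Those of degree at most $h$ lie in $[0,d]$, and Cauchy–Schwarz bounds the others by $d$ in magnitude. The constraints are linear or semidefinite, which proves the first claim.

The uniform distribution on $\mathcal S_s$ has explicit rational moments. The polynomials that vanish on $\mathcal S_s$ form the kernel of its moment matrix, so Gaussian elimination finds all linear relations among the variables.

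Now take each $\mathsf E_s$ to be $2/(t+1)$ times this distribution. The equalities in (5) hold, and the total mass is $2t/(t+1)<d$. On a monomial basis for the functions of degree at most $h$, the moment matrices are positive definite and have bit length $t^{O(k)}$. The feasible moments thus contain a known ball of radius $2^{-t^{O(k)}}$ in their affine hull.

The ellipsoid method therefore evaluates (3) in the stated time. This gives a weak membership oracle for the dual unit ball, whose inner and outer radii are bounded by Lemma 1. Linear optimization over such a body is again polynomial (Grötschel et al., 1988), and it evaluates the primal norm. □

## 4 Evaluation of Tightness

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $2\le d\le t$ and $k\ge1$:*

*(a)* $\ \frac c\ell\min\{d,\,t/d\}\le\rho(\mathcal M_2)\le\min\{2\ell d,\ 3t/d\}$;

*(b)* $\ \frac c\ell\min\{d,\sqrt{t/d}\}\le\rho(\mathcal M_1)\le\min\{2\ell d,\ 6\sqrt{t/d}\}$;

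*(c)* $\ \rho(\mathcal M^{(k)})\le\min\{\rho(\mathcal M_1),\ 48\,\ell^2\,t^{(2k+1)/(7k+3)}\}$.

*The lower bound in (b) persists if $\mathcal M_1$ is strengthened by all the De Rosa–Khajavirad inequalities*

$$\sum_{b\in S}M_{ab}\le M_{aa}+\sum_{b,b'\in S,\ b<b'}M_{bb'}\qquad(a\notin S).\tag{8}$$

Up to logarithms, the worst cases are $d\approx t^{1/2}$ in (a) and $d\approx t^{1/3}$ in (b). The exponent in (c) is $3/10$ for $k=1$ and decreases to $2/7$.

### 4.1 Prices for Points and Clusters

Fix $R\ne0$ with rows $\mathbf r_a$. Let $G=RR'$ and $V=\max_{M\in\mathcal M}\operatorname{tr}(GM)$. For a nonempty set $C$, define

$$w(C)=\frac1{|C|}\Big\|\sum_{a\in C}\mathbf r_a\Big\|^2=\max_{\boldsymbol\mu}\sum_{a\in C}\big(2\langle\mathbf r_a,\boldsymbol\mu\rangle-\|\boldsymbol\mu\|^2\big).$$

Then $V$ is the largest sum of $w$ over a partition into at most $d$ sets.

**Lemma 7.** *Let $\lambda=2V/d$. There are $p_a\ge0$ with $\sum_ap_a\le V$ such that, for every $\boldsymbol\mu$,*

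$$\sum_a\big(2\langle\mathbf r_a,\boldsymbol\mu\rangle-\|\boldsymbol\mu\|^2-p_a\big)_+\le\lambda.\tag{9}$$

*In particular, $w(C)\le\lambda+\sum_{a\in C}p_a$ for every $C$.*

*Proof.* Let $V_j$ be the largest sum of $w$ over at most $j$ disjoint sets. Equivalently,

$$V_j=\max_{\boldsymbol\mu_1,\dots,\boldsymbol\mu_j}\sum_a\max_{i\le j}\big(2\langle\mathbf r_a,\boldsymbol\mu_i\rangle-\|\boldsymbol\mu_i\|^2\big)_+.$$

Let $p_a$ be the summands at an optimum for $j=d-1$. Uncovered points can form one more cluster, so $V_{d-1}\le V$. The left side of (9) is the gain from adding the center $\boldsymbol\mu$, and is at most $V_d-V_{d-1}$. Discarding the least valuable of $d$ sets shows that $V_d-V_{d-1}\le V_{d-1}/(d-1)\le\lambda$. □

Let $R_S$ consist of the rows indexed by $S$. Let $\|\mathbf v\|_{(s)}^2$ be the largest sum of at most $s$ squared entries of $\mathbf v$. The following harmonic sum argument is familiar from discrepancy bounds (Bollobás & Nikiforov, 2004).

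**Lemma 8.** *If $w(C)\le b$ for all $C\subseteq S$ with $|C|\le s$, then $\|R_S\mathbf u\|_{(s)}^2\le2\ell b\|\mathbf u\|^2$ for all $\mathbf u$.*

*Proof.* For a unit vector $\mathbf u$, list the positive entries of $R_S\mathbf u$ as $v_1\ge v_2\ge\cdots$. The first $i$ indices form a set with $w(C)\ge iv_i^2$. So $v_i^2\le b/i$ for $i\le s$. Sum over $i$, and repeat with $-\mathbf u$. □

### 4.2 Spectral and Nonnegative Relaxations

Lemma 7 for singletons gives $\operatorname{tr}G\le t\lambda+V\le3Vt/d$. Lemma 8 with $s=t$ and $b=V$ gives $\|G\|\le2\ell V$. Every $M\in\mathcal M_2$ satisfies $\operatorname{tr}(GM)\le\min\{d\|G\|,\operatorname{tr}G\}$. This proves the upper bound in (a), and the bound $2\ell d$ in (b).

Now take $M\in\mathcal M_1$, and let $B_a=\{b:M_{bb}\le M_{aa},\ G_{ab}>0\}$. Positive semidefiniteness gives $M_{ab}\le M_{aa}$ for $b\in B_a$. So (9) with $\boldsymbol\mu=\beta\mathbf r_a$, $\beta>0$, yields

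$$\sum_{b\in B_a}M_{ab}\big(2\beta G_{ab}-\beta^2G_{aa}-p_b\big)\le\lambda M_{aa}.$$

Sum over $a$. By symmetry, $2\sum_a\sum_{b\in B_a}M_{ab}G_{ab}\ge\operatorname{tr}(GM)$. Since $M$ is doubly stochastic,

$$\beta\operatorname{tr}(GM)\le\beta^2\operatorname{tr}G+V+\lambda d\le3V(\beta^2t/d+1).$$

Choosing $\beta=\sqrt{d/t}$ completes the upper bound in (b).

### 4.3 Lifted Relaxation

We first bound the contribution of a single pseudo-measure.

**Proposition 9.** *Suppose $\|R_S\mathbf u\|_{(s)}^2\le\tau\|\mathbf u\|^2$ for all $\mathbf u$. Then every pseudo-measure of size $s$ satisfies*

$$\mathsf E\Big\|\sum_{a\in S}x_a\mathbf r_a\Big\|^2\le2\tau\,t^{(2k+1)/(7k+3)}\sum_{a\in S}\mathsf E[x_a].$$

*Proof.* Rescale so that $\tau=1$. In this proof all indices range over $S$, and $R$ stands for $R_S$. Put $q=t/s$. The hypothesis implies:

- $\|R\|^2\le\lceil q\rceil\le2q$.
- Any $s$ rows form a matrix of operator norm at most $1$.
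- Each row $R\mathbf r_a$ of $G$ has $\|R\mathbf r_a\|_{(s)}\le1$.

Let $\mathcal N_a$ index the $\min\{s,|S|\}$ entries of largest magnitude in row $a$ of $G$. Then $|G_{ab}|\le1$ always, and $|G_{ab}|\le s^{-1/2}$ for $b\notin\mathcal N_a$.

Write $\mathbf m=\sum_ax_a\mathbf r_a$ and $\nu=\sum_a\mathsf E[x_a]$. Inequalities (7) and (6) bound $\mathsf E\|\mathbf m\|^2$ by $2q\nu$ and $\sqrt s\,\nu$ respectively. We may assume that it is positive. Then

$$\Delta:=\mathsf E\|\mathbf m\|^2/\nu\le\min\{2q,\sqrt s\}.\tag{10}$$

With $\mathbf y=R\mathbf m$, define

$$A_{ij}=\sum_aG_{ia}G_{ja}\mathbf r_a\mathbf r_a',\qquad A=\sum_{i,j}x_ix_jA_{ij}=\sum_ay_a^2\mathbf r_a\mathbf r_a'.$$

We estimate $c_j=\mathsf E[\mathbf m'A^j\mathbf m]$ from both sides at $j=k$.

**1. The lower bound.** Let $\sigma=\sum_a\mathsf E[x_ay_a^2]$. Cauchy–Schwarz and $x_a^2=x_a$ give $c_0^2\le\nu\sigma$ and $\sigma^2\le\nu\sum_a\mathsf E[y_a^4]=\nu c_1$. Hence $c_1/c_0\ge\Delta^3$.

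For $1\le j<k$ and real $\theta$, let $\mathbf z=(I+\theta A)A^{\lfloor(j-1)/2\rfloor}\mathbf m$. Then $c_{j-1}+2\theta c_j+\theta^2c_{j+1}$ equals $\mathsf E\|\mathbf z\|^2$ for odd $j$, and $\sum_a\mathsf E[(y_a\langle\mathbf r_a,\mathbf z\rangle)^2]$ for even $j$. The polynomials being squared have degree at most $j+2\le h$, so this quadratic in $\theta$ is nonnegative. Thus $c_j^2\le c_{j-1}c_{j+1}$, and

$$c_k\ge c_0(c_1/c_0)^k\ge\nu\Delta^{3k+1}.\tag{11}$$

**2. One multiplication by $A_{ij}$.** Let $|I|\le2k-1$, and write $\mathsf F[p]=\mathsf E[x_Ip]$. We claim that every constant vector $\mathbf u$ satisfies

$$\sum_{i,j}\mathsf F[x_ix_j]\,\|A_{ij}\mathbf u\|^2\le\Lambda\,\mathsf F[1]\,\|\mathbf u\|^2,\qquad\Lambda=8q\Big(1+\frac q{\sqrt s}\Big).\tag{12}$$

Take $\|\mathbf u\|=1$. Separating the $s$ entries of largest magnitude gives $R\mathbf u=\mathbf v+\bar{\mathbf v}$, with $\|\mathbf v\|\le1$ and $\|\bar{\mathbf v}\|_\infty\le s^{-1/2}$. The left side of (12) is at most $2Q(\mathbf v)+2Q(\bar{\mathbf v})$, where

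$$Q(\mathbf v)=\sum_{i,j}\mathsf F[x_ix_j]\Big\|\sum_aG_{ia}G_{ja}v_a\mathbf r_a\Big\|^2.$$

Using $\|R\|^2\le2q$ and then (6) twice,

$$Q(\mathbf v)\le2q\sum_av_a^2\sum_{i,j}\mathsf F[x_ix_j]G_{ia}^2G_{ja}^2\le2q\,\mathsf F[1].$$

For the other term, let $\Gamma=\sum_ix_i\mathbf r_i\mathbf r_i'$. Expanding the square and splitting according to whether $b\in\mathcal N_a$,

$$\begin{aligned}
Q(\bar{\mathbf v})&=\sum_{a,b}\bar v_a\bar v_bG_{ab}\,\mathsf F[(\mathbf r_b'\Gamma\mathbf r_a)^2]\\
&\le\frac1s\sum_a\Big(\mathsf F\|R_{\mathcal N_a}\Gamma\mathbf r_a\|^2+s^{-1/2}\,\mathsf F\|R\Gamma\mathbf r_a\|^2\Big)\\
&\le\frac1s\Big(1+\frac{2q}{\sqrt s}\Big)\mathsf F\|R\Gamma\|_F^2\\
&\le\frac{2q}s\Big(1+\frac{2q}{\sqrt s}\Big)\mathsf F\|\Gamma\|_F^2.
\end{aligned}$$

The last two lines use (7). Finally, (6) gives $\mathsf F\|\Gamma\|_F^2=\sum_{i,j}\mathsf F[x_ix_j]G_{ij}^2\le s\,\mathsf F[1]$. This proves (12).

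**3. The upper bound.** For $I=(i_0,i_1,j_1,\dots,i_k,j_k)$, let $\mathbf u_I=A_{i_kj_k}\cdots A_{i_1j_1}\mathbf r_{i_0}$. These are constant vectors, and $A^k\mathbf m=\sum_Ix_I\mathbf u_I$. Iterating (6) and (12) gives

$$\sum_I\mathsf E[x_I]\le\nu s^{2k},\qquad\sum_I\mathsf E[x_I]\|\mathbf u_I\|^2\le\nu\Lambda^k.$$

Since $|I|<h$, we can apply (6), the hypothesis and Cauchy–Schwarz to obtain

$$c_k=\sum_{I,a}\mathsf E[x_Ix_a]\langle\mathbf r_a,\mathbf u_I\rangle\le\sqrt s\sum_I\mathsf E[x_I]\|\mathbf u_I\|\le\nu s^{k+1/2}\Lambda^{k/2}.$$

Comparison with (11) shows that $\Delta^{6k+2}\le s^{2k+1}\Lambda^k$. By (10), $\Lambda\Delta\le24q^2$ and $\Delta\le2q$. Therefore

$$\Delta^{7k+3}\le s^{2k+1}(24q^2)^k\,2q\le2^{7k+3}t^{2k+1}.\qquad\square$$

To prove Theorem 6(c), put $\bar p_a=p_a+V/t$. These prices lie in $[V/t,(t+1)V/t]$ and sum to at most $2V$. Divide the points into at most $2\ell$ classes, so that prices within a class differ by a factor of at most $2$. By Lemmas 7 and 8, a class $S$ satisfies the hypothesis of Proposition 9 with

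$$\tau=2\ell\Big(\lambda+2s\min_{a\in S}\bar p_a\Big).$$

Write $\gamma=(2k+1)/(7k+3)$. Cauchy–Schwarz over the classes, followed by Proposition 9, gives

$$\frac1s\mathsf E_s\|R'\mathbf x\|^2\le8\ell^2t^\gamma\sum_a\Big(\frac\lambda s+2\bar p_a\Big)\mathsf E_s[x_a].$$

Summing over $s$ and using (5), every $M\in\mathcal M^{(k)}$ satisfies

$$\operatorname{tr}(GM)\le8\ell^2t^\gamma(\lambda d+4V)=48\ell^2t^\gamma V.$$

Together with $\mathcal M^{(k)}\subseteq\mathcal M_1$, this proves (c).

### 4.4 Lower Bounds from Gaussian Data

Every gap is at least $1$, so by decreasing $c$ we may assume that $t$ is large. Let $X\in\mathbb R^{t\times n}$ have independent standard Gaussian entries, and take $R=HX$ with $H=I-\frac1t\mathbf 1\mathbf 1'$.

**True clusterings.** For $M\in\mathcal M$ we have $\|MR\|_F^2\le\|MX\|_F^2$. The latter is chi-squared with at most $dn$ degrees of freedom. Laurent & Massart (2000, Lemma 1) implies $\Pr(\chi_m^2>2m+3z)\le e^{-z}$. A union bound over at most $d^t$ clusterings shows that, with probability at least $1-2^{-t}$,

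$$V\le2dn+3t\ln(2d).\tag{13}$$

**Spectral relaxation.** Take $n=d-1$. Adding $\frac1t\mathbf 1\mathbf 1'$ to the projection onto $\operatorname{Im}R$ gives an element of $\mathcal M_2$ with value $\|R\|_F^2$. This is at least $tn/2$ with high probability. Dividing by (13) proves the lower bound in (a).

**Nonnegative relaxation.** Take $\theta=\min\{d-1,\sqrt{t/d}\}$ and $n=\lceil C\theta^2\ln t\rceil$, where $C$ is a large constant. Then $1\le\theta\le t^{1/3}$ and $n\le t$, and (13) gives $V=O(t\ell)$.

Each $G_{ab}$ is a sum of $n$ independent products of Gaussians of variance at most $1$. Bernstein's inequality and a union bound show that, with high probability,

$$|G_{ab}/n-H_{ab}|\le\frac1{8\theta}\quad\text{for all }a,b.$$

In particular, $\frac34tn\le\operatorname{tr}G\le\frac98tn$. Consider

$$M=\tfrac1t\mathbf 1\mathbf 1'+\theta\,G/\operatorname{tr}G.$$

This matrix is positive semidefinite, has unit row sums, and has trace $1+\theta\le d$. Its entries satisfy $\frac12\le tM_{ab}\le\frac32$ for $a\ne b$, and $tM_{aa}\ge1+2\theta/3$. So $M\in\mathcal M_1$. Since $G$ has rank at most $n$,

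$$\operatorname{tr}(GM)=\theta\|G\|_F^2/\operatorname{tr}G\ge\theta\operatorname{tr}G/n\ge3\theta t/4.$$

This proves the lower bound in (b).

Finally, $\frac32j-\frac12\binom j2\le3$ for every integer $j\ge0$. Hence $M$ satisfies all the inequalities (8) when $\theta\ge3$. For $\theta<3$ the claimed bound is trivial after decreasing $c$. The proof of Theorem 6 is complete. □

## 5 Conclusion

The induced norm approach to Bregman clustering extends well beyond spectral constraints. The Peng–Wei norm can be approximated in subcubic time with an exactly feasible equivalence matrix, and it lowers the exponent of the worst case gap from $1/2$ to $1/3$. Lifting lowers the exponent to any value above $2/7$ in polynomial time, which the inequalities (8) cannot achieve. We do not know whether the Peng–Wei norm can be approximated in nearly quadratic time, and we have no matching lower bound for the lifted norms.
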